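# Long-Run Control of Markov Processes with Selective Measurements: A Sharp Condition for Computability

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Åström [1] showed that the control of a Markov process from noisy measurements reduces to the control of its conditional distribution. He bounded the optimal return by that of a controller who is told the state, and he read the difference as the value of state information. He also noted that delaying the information gives a hierarchy of problems, and he pointed to an unexplored connection with information theory.

For a fixed horizon the optimal return can always be computed. For a system which is to operate indefinitely this is no longer so: no algorithm approximates the optimal return per step [2]. The known exceptions either restrict the dynamics, or suppose that the instrument now and then identifies the state with certainty [5, 6]. An ordinary noisy instrument does not do this, since each of its readings may be wrong. Nor can small errors be treated as a perturbation. They occur infinitely often, and one wrong decision may be irreversible.

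This paper gives a condition under which a noisy instrument nevertheless makes the problem solvable. We consider time-invariant processes with finitely many states, controls and outputs, and we make no assumption of ergodicity. When every output is possible in every state, the condition is an inequality between two amounts of information. *Around each cycle of the process, the logarithmic evidence which the most favorable readings give for the states visited must exceed the self-information of the transitions made.* It holds, for instance, if the probability of a wrong reading is below $p/(1+p)$, where $p$ is the smallest positive transition probability. The number of states plays no part.

Under this condition we prove that exact knowledge of the state, delayed by $T$ steps, has a value per step which tends to zero as $T\to\infty$, uniformly in the horizon. Each delayed problem is a finite one with complete state information. It follows that the optimal long-run return and a nearly optimal controller can be computed to any prescribed accuracy. The inequality cannot be relaxed. If equality is admitted, no algorithm approximates the return within $1/6$, even for instruments whose error probability is below any prescribed bound.

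Section II states the problem and the general form of the condition, which also covers the instruments of [5, 6]. The convergence theorem is proved in Section III, and its consequences for computation are drawn in Section IV. Section V treats the case of equality. Section VI contains two examples, and earlier work is discussed in Section VII.

## II. STATEMENT OF THE PROBLEM

Let the states be $1,\dots,n$, where $n\ge2$, and let the sets of controls and outputs be finite. If $x_t=x$ and the control $u_t=u$ is applied, then $(x_{t+1},y_{t+1})=(x',y)$ with probability $M_{u,y}(x,x')$. Thus $\sum_yM_{u,y}$ is a stochastic matrix. In [1] these matrices have the form

$$M_{u,y}(x,x')=p_{xx'}(u)\,q_{x'y},\tag{2.1}$$

where $P(u)$ is the transition matrix and $Q$ the observation matrix. The initial state has the distribution $w$, a row vector. The return at time $t$ is $g(u_t,x_t)\in[0,1]$, and it is to be maximized.

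A *control law* expresses $u_t$ as a function of $y_1,\dots,y_t$. In a *law with delay $T$*, the control $u_t$ may also depend on $x_0,\dots,x_{t-T}$. Let $V_N(w)$ and $V_N^T(w)$ be the maxima of

$$E\sum_{t=0}^{N-1}g(u_t,x_t)$$

over the two classes of laws. Then

$$V_N\le V_N^{T+1}\le V_N^T,\tag{2.2}$$

and $V_N^0$ is the bound of complete state information. Put

$$v(w)=\lim_{N\to\infty}V_N(w)/N,\qquad v^T(w)=\lim_{N\to\infty}V_N^T(w)/N.\tag{2.3}$$

The first limit exists for every finite problem, by a theorem of Rosenberg, Solan and Vieille [3]. The second is considered in Section IV. We study two problems.

**P.1** Determine whether $(V_N^T-V_N)/N$ tends to zero as $T\to\infty$, uniformly in $N$.

**P.2** Given rational data and $\varepsilon>0$, compute $v(w)$ within $\varepsilon$, and find a control law which attains it within $\varepsilon$.

A *transition* is a triple $\tau=(x,u,x')$ with $\sum_yM_{u,y}(x,x')>0$. A *cycle* is a nonempty sequence of consecutive transitions which ends in the state where it began. To each transition we assign an output $y(\tau)$, called its *signature*, such that $\lambda(\tau)=M_{u,y(\tau)}(x,x')$ is positive. The number

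$$\theta(\tau)=\frac1{\lambda(\tau)}\max_z\sum_{z'\ne x'}M_{u,y(\tau)}(z,z')\tag{2.4}$$

measures how easily the signature is produced without arriving at $x'$. The measurements are called **selective** if the signatures can be chosen so that the following two conditions hold.

**(C1)** The product of the numbers $\theta(\tau)$ around every cycle is less than 1.

**(C2)** Let $\tau=(x,u,x')$, $M_{u,y}(x,x')>0$ and $z'\ne x'$. Then $M_{u,y(\tau)}(z,z')>0$ implies $M_{u,y}(z,z')>0$.

Condition (C2) says that the signature excludes every alternative which another output of the same transition would exclude. It is enough to test (C1) on simple cycles. There are two principal cases.

*Noisy measurements.* Suppose that (2.1) holds and that all $q_{xy}$ are positive. Then (C2) is automatic. Put

$$\sigma(x)=\max_y\min_{z\ne x}q_{xy}/q_{zy},\tag{2.5}$$

and take a maximizing output as the signature of every transition into $x$. Then $\theta(x,u,x')\le1/(p_{xx'}(u)\sigma(x'))$. The measurements are therefore selective if, on every cycle,

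$$\sum_t\log\sigma(x_{t+1})>\sum_t\log\frac1{p_{x_tx_{t+1}}(u_t)}.\tag{2.6}$$

If the outputs are the states and $q_{xx}\ge1-\varepsilon$ for all $x$, then $\sigma(x)\ge(1-\varepsilon)/\varepsilon$. This gives the sufficient condition $\varepsilon<p/(1+p)$ of the Introduction.

*Revealing measurements* [5, 6]. Here each transition $(x,u,x')$ can produce an output which, under the control $u$, occurs only on arrival at $x'$. Then $\theta=0$, and (C2) is vacuous.

## III. SOLUTION OF THE PROBLEM

Throughout this section the measurements are assumed to be selective. It would not be enough to show that an old state is forgotten, because the errors could accumulate over an unbounded time. We will show instead that the gain from delayed information is essentially a small multiple of the number of certain irreversible steps, whose expected number is bounded.

### A. Dynamic Programming

Let $|w|$ be the sum of the components of a nonnegative vector, and extend $V_N$ and $v$ homogeneously to such vectors. The function $V_N/N$ is a maximum of linear forms $w\alpha$ with $\alpha\in[0,1]^n$. These functions have a common Lipschitz constant. Hence $v$ is continuous, and

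$$\varepsilon_N=\max_{|w|=1}|V_N(w)/N-v(w)|\to0.\tag{3.1}$$

Convexity and the functional equation of dynamic programming give, in the limit,

$$v(w+w')\le v(w)+v(w'),\qquad\sum_yv(wM_{u,y})\le v(w)\quad\text{for every }u.\tag{3.2}$$

A column vector $\alpha$ is a *minorant* if $w\alpha\le v(w)$ for all $w\ge0$. For each $w$ there is a minorant $\alpha\in[0,1]^n$ with $w\alpha=v(w)$. Any limit point of the forms which attain $V_N(w)/N$ will do.

A *word* $b$ is a finite sequence of pairs $(u,y)$. Its length is $|b|$, and $M_b$ is the product of the corresponding matrices. For a set of states $S$ we write

$$Sb=\{x':M_b(x,x')>0\text{ for some }x\in S\},$$

and we write $xb$ for $\{x\}b$. The least positive element of the matrices $M_{u,y}$ is denoted by $\rho$.

A *plan* $\pi$ of depth $d$ assigns a control to every output sequence of length less than $d$. Its *branches* are the words of length at most $d$ whose controls obey this assignment. The plan which remains after the branch $b$ is $\pi_b$.

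Let $m(S)$ be the minimum of $v$ over the distributions supported in $S$, and put $m(\emptyset)=1$. This number cannot increase when $S$ is enlarged. By (3.2),

$$m(S)\ge\min_y m\big(S(u,y)\big)\quad\text{for every }u.\tag{3.3}$$

Given a number $c$, we call $w$ *tight* if $v(w)=c|w|$. The following observation will be used repeatedly.

**(T)** *If $w$ is tight and supported in $S$, and $m(S(u,y))\ge c$ for all $y$, then every $wM_{u,y}$ is tight.*

Indeed, the numbers $v(wM_{u,y})-c|wM_{u,y}|$ are nonnegative, and by (3.2) their sum is not positive.

Finally, put $r=2^{n^2}$ and $\ell=nr^2$. For a plan of depth at least $\ell$ define

$$\mu(x,\pi)=\min\{m(xb):b\text{ is a branch of }\pi,\ |b|=\ell\}.\tag{3.4}$$

By (3.3), $m(xb)\ge\mu(x,\pi)$ holds for the shorter branches as well.

### B. The Conditional Distributions Along a Cycle

The *signature word* of a cycle consists of its controls paired with the signatures of its transitions.

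**LEMMA 1.** *Let $f$ be the signature word of a cycle from $z$ to $z$, and let $w(z)>0$. Write $wM_f^N$ as a sum over paths. Say that a path meets the cycle if, at some time $t\ge1$, it is in the state which the repeated cycle occupies at that time. As $N\to\infty$, the share of $|wM_f^N|$ carried by paths which do not meet the cycle tends to zero. Every limit point of $wM_f^N/|wM_f^N|$ is positive at $z$ and is supported in $\bigcup_N zf^N$.*

PROOF: Let $\lambda_t,\theta_t$ belong to step $t$ of the repeated cycle, and let $\Theta<1$ be the product of the $\theta_t$ over one turn. By (2.4), the paths which do not meet the cycle have weight at most $|w|\prod\theta_t\lambda_t$. The total weight is at least $w(z)\prod\lambda_t$. The share is therefore at most $\Theta^N|w|/w(z)$.

A path which meets the cycle ends in $zf^N$, since its initial part can be replaced by that of the cycle. This proves the statement about the support.

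Let $h_t$ be the weight at time $t$ of the state occupied by the cycle, and $h_t'$ the weight of all other states. Then

$$h_t\ge\lambda_th_{t-1},\qquad h'_t\le\theta_t\lambda_t(h_{t-1}+h'_{t-1}).$$

Hence $h'_t/h_t\le\theta_t(1+h'_{t-1}/h_{t-1})$. After one turn this ratio is at most $\Theta$ times its former value plus a constant, so it remains bounded. Q.E.D.

The next lemma shows that returns which can be secured separately from each initial state, after one common plan, can also be secured without knowing that state.

**LEMMA 2.** *For every plan $\pi$ of depth $\ell$, the vector $\mu(\cdot,\pi)$ is a minorant.*

PROOF: We consider nonnegative $n\times n$ matrices $W$, in which the row is the initial state and the column is the present state. Let $|W|$ be the sum of the elements and $\overline W$ the sum of the rows. Put

$$D(W)=v(\overline W)-\sum_{x,x'}W(x,x')\,\mu(x,\pi).$$

Since $\sum_yM_{u,y}$ is stochastic, (3.2) gives $\sum_yD(WM_{u,y})\le D(W)$.

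For a branch $b$, let $\Gamma_b$ be the set of positions of the positive elements of $M_b$. Let $D_b$ be the minimum of $D(W)$ over the matrices with $|W|=1$ supported in $\Gamma_b$, with $D_b=+\infty$ if $\Gamma_b$ is empty. We must show that $D_b\ge0$ for the empty branch. Suppose the contrary.

For $i=0,\dots,r$, let $d_i$ be the minimum of $D_b$ over $|b|\le inr$. These numbers are negative and nonincreasing. They take at most $r$ values, because $D_b$ depends only on $\Gamma_b$. Hence $d_i=d_{i+1}=d<0$ for some $i<r$. Choose $b$ with $|b|\le inr$ and $D_b=d$. Every branch $b'$ which extends $b$ by at most $nr$ steps has $D_{b'}\ge d$.

Call $W$ *extremal* if $D(W)=d|W|$. Suppose that $b'$ extends $b$ by fewer than $nr$ steps, and that $u$ is the next control of the plan. By the argument used for (T), multiplication by any $M_{u,y}$ takes an extremal matrix supported in $\Gamma_{b'}$ to an extremal matrix.

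Take a nonzero extremal matrix supported in $\Gamma_b$, and a state $z_0$ whose column is nonzero. Starting from $z_0$, make $nr$ steps. At each step use the control of the plan, any possible transition, and the signature of that transition. This produces states $z_j$, branches $b_j$, and extremal matrices $W_j$ supported in $\Gamma_{b_j}$, with $\overline W_j(z_j)>0$.

Two of the $nr+1$ pairs $(z_j,\Gamma_{b_j})$ coincide, say those with indices $j<k$. The part $f$ of the branch between them is the signature word of a cycle through $z=z_j$, and

$$xb_jf=xb_j\quad\text{for every }x.\tag{3.5}$$

The same steps can therefore be repeated, and $W_jM_f^N$ is extremal for all $N$. Let $W$ be a limit point of these matrices after normalization. Then $D(W)=d$.

By Lemma 1, $\overline W$ is supported in $Z=\bigcup_Nzf^N$. If row $x$ of $W$ is nonzero, then by the same lemma some path which starts in $xb_j$ meets the cycle. Continuing that path along the cycle, we find that $z\in xb_jf^N=xb_j$. Thus $Z\subset xb_j$ by (3.5), and

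$$v(\overline W)\ge m(Z)\ge m(xb_j)\ge\mu(x,\pi).$$

This holds for every nonzero row. Hence $D(W)\ge0$, a contradiction. Q.E.D.

### C. An Associated Finite Process

A *node* is a pair $(x,\pi)$, where $\pi$ is a plan of depth $4\ell$. A *decision* at this node is an extension $\pi^+$ of $\pi$ to depth $4\ell+1$. If $u$ is the first control of $\pi$, then $(x',y)$ is drawn with probability $M_{u,y}(x,x')$, and the next node is $(x',\pi^+_{(u,y)})$. This is a finite decision process with complete state information.

A *closed set* is a nonempty set of nodes, with a nonempty set of permitted decisions at each, such that no permitted decision can lead out of the set. A *walk* is a sequence of possible moves under permitted decisions. An *end component* is a closed set in which a walk leads from each node to each other node. The union of two end components with a common node is an end component, so the maximal ones are disjoint. A decision at a node is an *exit* if it is permitted there in no end component.

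**LEMMA 3.** *There is a constant $B$ such that the expected total number of exits is at most $B$, for every initial node and every nonanticipating choice of decisions.*

PROOF: There are finitely many stationary deterministic rules. Under each of them the recurrent classes are end components, so exits occur only at transient nodes. Let $B$ be the largest expected number of exits over these rules and all initial nodes. The expected discounted number of exits is maximized by such a rule [7, Chap. 6]. It is therefore at most $B$ under any choice of decisions. Now let the discount factor tend to 1. Q.E.D.

Consider a closed set, and let $c$ be the minimum of $\mu$ on it. Call a node $(x,\pi)$ of the set *full* if, for every branch $b$ of length $\ell$ with $xb\ne\emptyset$, there is a tight vector whose support is exactly $xb$.

**LEMMA 4.** *A closed set contains a full node, and every walk of length at least $\ell$ from a full node ends in a full node. In an end component all nodes are full, and $\mu$ is constant.*

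PROOF: Let $(x,\pi)$ belong to the set, and let $b$ be a branch with $|b|\le3\ell$. For each $z\in xb$, a walk leads to a node $(z,\pi')$, where $\pi'$ agrees with $\pi_b$ to depth $\ell$. Thus $\mu(z,\pi_b)\ge c$, and Lemma 2 gives

$$m(xb)\ge c\qquad(|b|\le3\ell).\tag{3.6}$$

Hence (T) applies at each of the first $3\ell$ steps of the plan.

Suppose now that $|b|=\ell$, that $w$ is tight and supported in $xb$, and that $w(z)>0$. Let $bb'b''$ be a branch with $|b'|\le\ell$ and $|b''|=\ell$, and let $z'\in zb'$. We claim that *for each $z''\in z'b''$ there is a tight vector which is supported in $z'b''$ and is positive at $z''$.*

Take a path $z'=z_0,\dots,z_\ell=z''$ of positive weight under $b''$. Let $b''_j$ consist of the first $j$ steps of $b''$. Since $\ell\ge n4^n$, two of the triples

$$(z_j,\ xbb'b''_j,\ z'b''_j),\qquad j=0,\dots,\ell,$$

coincide. Let their indices be $j<k$ and their common value $(z^*,S,S')$, so that $z^*\in S'\subset S$. The part $e$ of $b''$ between them satisfies $Se=S$ and $S'e=S'$.

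Let $f$ be the signature word of the cycle $z_j,\dots,z_k$, with the same controls as $e$. Write $e_t,f_t$ for the initial parts of length $t$. For every set $Y$ containing $z^*$,

$$Yf_t\subset Ye_t.\tag{3.7}$$

This follows by induction on $t$. The state $z_{j+t}$ belongs to $Ye_t$, and for every other state the inductive step is (C2). In particular, $Sf\subset S$ and $S'f\subset S'$.

By (T), the vector $w'=wM_{b'b''_j}$ is tight. It is supported in $S$ and is positive at $z^*$. While $f$ is being applied, the supports remain within the sets $Se_t$ by (3.7), and the controls are those of the plan. So (T) applies at every step, and $w'M_f^N$ is tight for all $N$. By Lemma 1 and continuity, a normalized limit point is tight, supported in $S'$, and positive at $z^*$. Applying the last $\ell-k$ steps of $b''$ to this vector proves the claim.

The sum over $z''$ of the vectors so obtained has support $z'b''$, and it is tight by (3.2) and (3.6). We conclude that a walk from $(x,\pi)$ ends in a full node if its length lies between $\ell$ and $2\ell$, and if its first $\ell$ steps follow $b$ to $z$.

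A node and a branch which attain the minimum $c$, with $xb\neq\emptyset$, provide such a $w$ and $z$. Hence a full node exists. At a full node, every $b$ of length $\ell$ and every $z\in xb$ may be used. Each integer not less than $\ell$ is a sum of integers between $\ell$ and $2\ell$, so the second assertion follows.

In an end component, every node is reached from a full node by arbitrarily long walks, and is therefore full. At a full node $\mu\le c$, and hence $\mu=c$. Q.E.D.

The constant value of $\mu$ on a maximal end component will be called its *level*. We next show that, within a component, knowledge of an old state is of little use. It is essential that the estimate is relative to the deviation from the level. We write $e_x$ for the distribution concentrated at $x$, and $(\cdot)^+$ for the componentwise positive part.

**LEMMA 5.** *There is a constant $\kappa\in(0,1]$ with the following property. Let $J=K\ell$, and let $\Pi$ be a plan of depth $J+4\ell$. Suppose that all nodes which can occur in the first $J$ steps of $\Pi$ from $x$, the initial and final nodes included, lie in one maximal end component, of level $c$. Let $b$ be a branch of length $J$ with $xb\neq\emptyset$, and let $w=e_xM_b/|e_xM_b|$. Then every minorant $\alpha$ satisfies*

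$$w\alpha-c\le(1-\kappa)^K\,w(\alpha-c\mathbf 1)^+.\tag{3.8}$$

*In particular,*

$$v(w)\le c+(1-\kappa)^K.\tag{3.9}$$

PROOF: For each level, and each set which is the support of a tight distribution at that level, fix one such distribution. There are finitely many of them. Let $\kappa$ be $\rho^\ell$ times their least positive component.

By Lemma 2, $m(xb')\ge c$ for all branches with $|b'|\le J$. Thus (T) applies throughout the first $J$ steps.

Divide $b$ into words $b_1,\dots,b_K$ of length $\ell$, and put

$$S_i=xb_1\cdots b_i,\qquad F_K=\alpha-c\mathbf 1,\qquad F_{i-1}=M_{b_i}F_i.$$

Let $z\in S_{i-1}$, and let $a$ be row $z$ of $M_{b_i}$. If $a\ne0$, Lemma 4 provides one of the fixed tight distributions $\beta$ with the same support as $a$. The positive components of $a$ lie between $\rho^\ell$ and 1, so

$$0\le a-\rho^\ell\beta\le(1-\kappa)a.$$

The vector $\beta M_{b_{i+1}\cdots b_K}$ is tight by (T). Since $\alpha$ is a minorant, this gives $\beta F_i\le0$. Consequently

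$$F_{i-1}(z)=aF_i\le(a-\rho^\ell\beta)F_i\le(1-\kappa)\,aF_i^+.$$

The outer inequality also holds if $a=0$. Thus $F_{i-1}^+\le(1-\kappa)M_{b_i}F_i^+$ on $S_{i-1}$. Iteration gives $e_xM_bF_K\le(1-\kappa)^Ke_xM_bF_K^+$, which is (3.8). To obtain (3.9), choose the minorant in $[0,1]^n$ with $w\alpha=v(w)$. Q.E.D.

### D. Results

Fix positive integers $K$ and $R$, and put

$$J=K\ell,\qquad\eta=(1-\kappa)^K,\qquad\delta=\rho^{-J}JB/R.$$

Consider an arbitrary law with delay $T\ge R+J+4\ell$, and an initial distribution $w_0$. Let $\mathcal H_t$ be the history of states and outputs up to time $t$.

Given $\mathcal H_t$, the next $T$ controls depend only on the coming outputs, so they form a plan. The law thus defines a node $(x_t,\pi_t)$ and a decision at each time. These move as in Section III, C, and Lemma 3 applies to them.

We divide time at the points $t_k=t_0+kR$, where $J\le t_0<J+R$. Call $k$ *calm* if, given $\mathcal H_{t_k-J}$, an exit at one of the times $t_k-J,\dots,t_k-1$ has probability zero. If this conditional probability is positive, it is at least $\rho^J$. As $t_0$ and $k$ vary, each time belongs to at most $J$ of these intervals. By Lemma 3 we can therefore choose $t_0$ so that

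$$\sum_kP\{k\text{ is not calm}\}\le\delta.\tag{3.10}$$

Put $Z_k=\mu(x_{t_k},\pi_{t_k})$. By Lemma 4, $Z_{k+1}=Z_k$ unless an exit occurs in between. Hence

$$\sum_kP\{Z_{k+1}\ne Z_k\}\le B.\tag{3.11}$$

Let $\mathcal G_k$ be the history of states up to time $t_k-J$ and of outputs up to time $t_k$. It determines whether $k$ is calm. Given $\mathcal G_k$, the distribution $w$ of $x_{t_k}$ is proportional to $e_xM_b$, where $x=x_{t_k-J}$ and $b$ is the word of the last $J$ steps. Since $T\ge R+J+\ell$, the history $\mathcal G_k$ also determines the plan $\Pi$ of the next $R+\ell$ steps.

Summing over the branches of this plan, define

$$\alpha=\sum_{|b'|=R}M_{b'}\,\mu(\cdot,\Pi_{b'}).\tag{3.12}$$

This is a minorant by Lemma 2 and (3.2). Its component $\alpha(z)$ is the expectation of $Z_{k+1}$ given $\mathcal G_k$ and $x_{t_k}=z$.

Suppose that $k$ is calm. Then Lemma 5 applies, and $Z_k$ equals the level $c$, which is determined by $\mathcal G_k$. Since $0\le Z_k\le1$ for all $k$, we obtain from (3.8)

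$$E[Z_{k+1}-Z_k\mid\mathcal G_k]=w\alpha-c\le\eta\,P\{Z_{k+1}\ne Z_k\mid\mathcal G_k\}.\tag{3.13}$$

If $k$ is not calm, the left member is at most 1.

The first $t_0+\ell$ controls use no state information, so the argument for (3.12) also gives $EZ_0\le v(w_0)$. Summing (3.13), and using (3.10) and (3.11), we find

$$EZ_k\le v(w_0)+\delta+\eta B\quad\text{for all }k.\tag{3.14}$$

Given $\mathcal G_k$, the expected return at the times $t_k,\dots,t_{k+1}-1$ is at most $V_R(w)\le R(v(w)+\varepsilon_R)$. If $k$ is calm, then $v(w)\le Z_k+\eta$ by (3.9). The expected return of each such interval is therefore at most $R(v(w_0)+\zeta)$, where

$$\zeta=2\delta+\eta(B+1)+\varepsilon_R.$$

Of the first $N$ steps, at most $J+2R$ lie outside complete intervals. Since the law was arbitrary,

$$V_N^T(w_0)\le N(v(w_0)+\zeta)+J+2R.\tag{3.15}$$

For $N\le T$ we have $V_N^T=V_N$. For $N>T$, (3.1) and (3.15) give

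$$(V_N^T-V_N)/N\le\zeta+\varepsilon_N+(J+2R)/T.$$

Now let first $T$, then $R$, and finally $K$ tend to infinity. We have proved

**THEOREM 1.** *If the measurements are selective, then*

$$\lim_{T\to\infty}\ \sup_{N\ge1}\ \max_{|w|=1}\ \frac{V_N^T(w)-V_N(w)}N=0.\tag{3.16}$$

*In particular, this holds in the model (2.1) whenever $Q$ is positive and (2.6) is satisfied on every cycle.*

## IV. DISCUSSION OF THE RESULTS

The problem with delay $T$ is a finite problem with complete state information. For $t\ge T$, its state is $x_{t-T}$ together with the word $b$ of the last $T$ steps. The conditional probability of a path from $x_{t-T}$ to $x_t$ is proportional to its weight under $b$. This state and the control therefore determine both the expected return and the distribution of the next state. For $t<T$, the state is the word observed so far.

It follows from the theory of finite decision processes [7, Chap. 9] that $v^T(w)$ exists and is attained by a stationary deterministic rule. For rational data it is a rational number which can be computed exactly. By (2.2) and Theorem 1, these numbers decrease to $v(w)$ when the measurements are selective.

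For bounds from below we use a theorem of Chatterjee, Saona and Ziliotto [4]: *for every finite problem, every $w$ and every $\varepsilon>0$, some control law realized by a deterministic finite automaton has long-run return at least $v(w)-\varepsilon$.*

**THEOREM 2.** *There is an algorithm which, given a problem with rational data and selective measurements, and a rational $\varepsilon>0$, computes $v(w)$ within $\varepsilon$. It also finds a finite automaton whose long-run return is at least $v(w)-\varepsilon$. Moreover, at every problem with selective measurements, $v(w)$ is continuous under changes of $g$ and of the matrices $M_{u,y}$ which preserve the positions of their zero elements.*

PROOF: Enumerate the finite automata. Each of them forms a finite Markov chain with the process, so its long-run return can be computed exactly. Let $s_T$ be the best return among the first $T$ automata. Then

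$$s_T\le v(w)\le v^T(w).\tag{4.1}$$

The left member converges to $v(w)$ by [4], and the right member by Theorem 1. Stop when their difference is less than $\varepsilon$.

The long-run return of a finite Markov chain is continuous in its data as long as its graph is fixed. Both outer members of (4.1) are maxima of finitely many such returns, and (4.1) also holds for the perturbed problems. This proves the continuity. Q.E.D.

The algorithm makes no use of the signatures. Its answer is correct on any problem for which it stops, and selectivity guarantees that it does stop.

One question can be answered exactly. Suppose that a set $F$ of states cannot be left, and that $g$ is 1 on $F$ and 0 elsewhere. Then $v(w)$ is the supremum of the probability of reaching $F$.

**THEOREM 3.** *For such a problem with selective measurements, $v(w)=1$ if and only if $v^{4\ell}(w)=1$. For rational data it is thus decidable whether $F$ can be reached with probability arbitrarily close to one.*

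PROOF: One implication follows from (2.2). For the other, take a law with delay $4\ell$ which reaches $F$ with probability one. The nodes and decisions which occur with positive probability form a closed set. From each of its nodes, arbitrarily long walks lead to nodes whose state is in $F$. By Lemma 4, one of these last nodes is full. Since $v=1$ on distributions supported in $F$, the minimum of $\mu$ on the closed set is 1. The initial plan does not depend on $x_0$, so Lemma 2 gives $v(w)=1$. Q.E.D.

We have obtained no bound on the running time in Theorem 2. Selectivity is also not necessary for an individual problem to be solvable. The sense in which it is sharp is the subject of the next section.

## V. THE CRITICAL CASE

The *symmetric instrument* with ratio $L>1$ has the states as outputs, and

$$q_{xy}=q\quad(y\ne x),\qquad q_{xx}=Lq,\qquad q=1/(L+n-1).$$

Here $\sigma(x)=L$. Theorems 1 to 3 therefore apply if every positive transition probability is greater than $1/L$.

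**THEOREM 4.** *Fix $\varepsilon>0$. Consider the problems of the form (2.1) with rational data and a symmetric instrument of error probability less than $\varepsilon$, in which every positive transition probability is at least $1/L$. The ratio $L$ is part of the data. No algorithm computes $v(w)$ within $1/6$ for all these problems.*

PROOF: A probabilistic automaton has a finite set of states, an initial state, a rational stochastic matrix for each input letter, and a division of its states into accepting and rejecting ones. Let $h(\omega)$ be the probability that the input word $\omega$ ends in a rejecting state, and let $h^*=\inf_\omega h(\omega)$. It is undecidable whether $h^*\le1/10$ or $h^*\ge9/10$, even when one of the two is known to hold [2, 14].

Given such an automaton, add four states, called *ready*, *idle*, *win* and *lose*. The initial state is idle. The states win and lose are absorbing. The return is 1 in win and 0 elsewhere. Choose an integer $L\ge10$ so large that the error probability is less than $\varepsilon$, and that all positive probabilities of the automaton are at least $1/L$. The controls act on the nonabsorbing states as follows.

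1. An input letter moves the states of the automaton as prescribed, and leaves idle fixed. The state ready is kept with probability $1/L$, and otherwise becomes idle.
2. The control *reset* leads to ready with probability $1/L$, and otherwise to the initial state of the automaton.
3. The control *commit* takes ready to win, the rejecting states to lose, and the remaining states to idle.

Absorption can occur only at a commit which follows a reset and an input word $\omega$, say of length $j$. Condition on the history before the reset and on nonabsorption, and fix the $j+1$ outputs observed from the reset until the commit. The probability of these outputs together with a win is at most

$$L^{-(j+1)}(Lq)^{j+1}=q^{j+1}.\tag{5.1}$$

The probability of these outputs together with a loss is at least

$$(1-1/L)\,h(\omega)\,q^{j+1}.\tag{5.2}$$

Summing over all histories gives $P\{\text{lose}\}\ge(1-1/L)h^*P\{\text{win}\}$ for every control law.

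Both bounds are attained when all the outputs are "ready". Consider the law which repeats reset and $\omega$, and which commits only after such a run of outputs. It is absorbed with probability one, and its ratio of losses to wins is $(1-1/L)h(\omega)$. Hence

$$v=\frac1{1+(1-1/L)h^*}.\tag{5.3}$$

In the two cases we have $v\ge10/11$ and $v\le100/181$. These bounds differ by more than $1/3$, so an approximation within $1/6$ would distinguish the cases. Q.E.D.

## VI. EXAMPLES

*Example 1.* In the construction of Section V, let the automaton have one letter and one state, which is rejecting. The process then has five states, and (5.3) gives

$$v=L/(2L-1).$$

With delay $T$, the controller can reset, apply the letter $T$ times, and commit only if the state just after the reset was ready. The present state is then ready or idle, so no loss is possible, and each attempt wins with positive probability. Thus $v^T=1$ for every $T$. State information of any age is worth almost one half per step, and (3.16) fails.

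Now let the letter keep the state ready with probability $s$, where $1/L<s<1$. Without any state information, a run of $j+1$ outputs "ready" gives the ratio $(1-1/L)(sL)^{-j}$ of losses to wins. This tends to zero, so $v=1$. The optimal return therefore jumps at $s=1/L$, and the continuity in Theorem 2 also fails in the critical case.

*Example 2.* Let the states be 1, 2 and an absorbing state 3, and let the initial state be 1. The return is 1 in the states 1 and 2, and 0 in the state 3. The controls are 1 and 2. If the control equals the state, the next state is 1 or 2 with equal probabilities. Otherwise it is 3.

The symmetric instrument is selective when $L>2$. With complete state information, $v^0=1$. With delay one, each step after the first is fatal with conditional probability at least $1/(L+1)$. Hence $v^1=v=0$. The bound of complete state information is thus in error by the whole range of the return, however accurate the instrument is, while the next bound of the hierarchy is exact.

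## VII. NOTES

The model, the bound $V_N^0$ and the suggestion to vary the delay are due to Åström [1]. Bounds obtained by revealing an earlier state are familiar for discounted problems; see White and Scherer [11] and Hauskrecht [12]. There the discount factor ensures convergence. Golowich, Moitra and Rohatgi [16] use informative noisy measurements to obtain short memories for finite horizons, with a memory length which depends on the horizon.

The closest earlier work concerns revealing measurements. These were studied for parity objectives by Belly, Fijalkow, Gimbert, Horn, Pérez and Vandenhove [5], and by Asadi, Chatterjee, Lurie and Saona [8]. Asadi, Chatterjee and Lurie [6] treat the approximation of the long-run return in that class. Their class is the case $\theta=0$ of ours, and for it they have complexity results which we do not extend. Other solvable classes rest on different hypotheses. One is that a known state remains known, used for reachability by Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove [9]. Another is a Doeblin condition, used by Chatterjee, Lurie, Saona and Ziliotto [10]. Theorem 1, Theorems 2 and 3 outside these classes, and Theorem 4 appear to be new.

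The existence of $v$ is from [3], and the lower bounds in (4.1) are from [4]. End components and Lemma 3 are standard; see de Alfaro [13]. The subtraction in Lemma 5 is a form of Doeblin's minorization argument. The undecidability used in Section V is due to Condon and Lipton [14], in the form given by Madani, Hanks and Condon [2]. The repetition of a trial until one of two rare events occurs is also borrowed from this literature. It is used by Gimbert and Oualhadj [15], who show that the question of Theorem 3 is undecidable without measurements.

## REFERENCES

1. K. J. Åström, Optimal control of Markov processes with incomplete state information. *J. Math. Anal. Appl.* **10** (1965), 174–205.
2. O. Madani, S. Hanks and A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147** (2003), 5–34.
3. D. Rosenberg, E. Solan and N. Vieille, Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* **30** (2002), 1178–1193.
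4. K. Chatterjee, R. Saona and B. Ziliotto, Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* **47** (2022), 100–119.
5. M. Belly, N. Fijalkow, H. Gimbert, F. Horn, G. A. Pérez and P. Vandenhove, Revelations: a decidable class of POMDPs with omega-regular objectives. *Proc. AAAI*, 2025.
6. A. Asadi, K. Chatterjee and D. Lurie, The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.
7. M. L. Puterman, *Markov Decision Processes*. Wiley, New York, 1994.
8. A. Asadi, K. Chatterjee, D. Lurie and R. Saona, Revealing POMDPs: qualitative and quantitative analysis for parity objectives. *Proc. AAAI*, 2026.
9. N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez and P. Vandenhove, Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.
10. K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto, Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.
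11. C. C. White and W. T. Scherer, Finite-memory suboptimal design for partially observed Markov decision processes. *Oper. Res.* **42** (1994), 439–455.
12. M. Hauskrecht, Value-function approximations for partially observable Markov decision processes. *J. Artificial Intelligence Res.* **13** (2000), 33–94.
13. L. de Alfaro, *Formal Verification of Probabilistic Systems*. Thesis, Stanford University, 1997.
14. A. Condon and R. J. Lipton, On the complexity of space bounded interactive proofs. *Proc. FOCS*, 1989, 462–467.
15. H. Gimbert and Y. Oualhadj, Probabilistic automata on finite words: decidable and undecidable problems. *Proc. ICALP*, 2010, 527–538.
16. N. Golowich, A. Moitra and D. Rohatgi, Planning and learning in partially observable systems via filter stability. *Proc. STOC*, 2023.
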